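\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\imp}{\Rightarrow}
\newcommand{\eqv}{\Leftrightarrow}
\newcommand{\BD}{\mathsf{BD}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\bd}{\mathit{bd}}
\newcommand{\scott}{\mathit{sc}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Find}{\mathit{Find}}
\newcommand{\Run}{\mathit{Run}}
\newcommand{\Top}{\mathit{Top}}
\newcommand{\Push}{\mathit{Push}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Lim}{\mathit{Lim}}

\begin{document}
\title{Pushdown Systems, Intermediate Logics, and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Alternating Pushdown Systems define regular languages. We allow arbitrary
connectives in their rules and read these connectives in an intermediate
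propositional logic. Over every logic that is not locally tabular, constructive
logic in particular, such systems define all the recursively enumerable
languages on any alphabet with at least two letters. Local tabularity restores
regularity for logics with interpolation, but not in general: the two behaviours
alternate along an infinite chain of finitely axiomatized logics of finite
depth.
\end{abstract}

\section{Introduction}

This paper asks how much logic can be added to an Alternating Pushdown System
before it ceases to be equivalent to an automaton.

Dowek and Jiang \cite{DJ15} obtain decidability results of two kinds from one
saturation method. The first concerns Alternating Pushdown Systems
\cite{BEM,DJ14}. Their rules are Horn propositions in one variable, that can be
instantiated any number of times, and the words $w$ such that $P(w)$ is provable
form a regular language. The second concerns fragments of Constructive Predicate
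Logic, the last of which has all the connectives, but no universal hypothesis. A
natural way to combine the two is to allow arbitrary connectives in the rules of
a pushdown system, as in
$$P(x) \imp (Q(x) \vee R(x)) \qquad\qquad (P(x) \imp Q(x)) \imp R(x)$$
If the connectives are classical, provability remains decidable
\cite{Gurevich,MO} and the languages remain regular \cite{Rabin}. We show that
both properties fail if the connectives are constructive, and we study which
additional propositional axioms can restore them.

Call an intermediate logic {\em regular} if pushdown systems over this logic
define regular languages only. Call it {\em universal} if they define all the
recursively enumerable languages, on every alphabet with at least two letters.
Recall that a logic is {\em locally tabular} if, for each $k$, it has finitely
many non-equivalent propositions in $k$ variables. We prove the following.
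\begin{enumerate}
\item Every logic that is not locally tabular is universal (Theorem
\ref{thmain}). No axiomatizability, Kripke completeness, or finite model
property is assumed.
\item The locally tabular logics with interpolation, the logics of finite
algebras, and the logics $\BD_n$ of all Kripke frames of depth at most $n$ are
regular (Theorem \ref{thregular}). So a logic with interpolation is regular if
it is locally tabular, and universal otherwise.
\item Local tabularity alone is not sufficient. There is a chain of finitely
axiomatized, locally tabular logics
$$\BD_2 \supset \SC_2 \supset \BD_3 \supset \SC_3 \supset \BD_4 \supset \dots$$
that are alternately regular and universal (Theorem \ref{thdepth}). Universality
thus appears at depth three, while every logic of depth at most two is regular.
\end{enumerate}
It also follows that the last decidable fragment of \cite{DJ15} becomes
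undecidable, in presence of two unary function symbols, if one occurrence of a
negative universal quantifier, or of a positive existential quantifier in an
arbitrary position, is allowed (Corollary \ref{coronequantifier}). We do not
classify all the locally tabular logics, and we do not know whether the first
result holds for a one-letter alphabet.

The lower bounds are proved as follows. We first show that a pushdown system can
impose equalities and disequalities between the truth values of neighbouring
atoms in a counter-model. If the logic is not locally tabular, finitely many
truth values can generate infinitely many. Although we know nothing else about
these values, a fixed recursive program lists an infinite sequence of them
without repetition, so they can serve as numerals, and the calls of this program
can be laid on the tree of words. In finite depth, there are no such numerals.
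We use instead an axiom that forces the worlds of a counter-model to be
connected, and we arrange that connecting paths follow the run of a machine.

Monadic Constructive Predicate Logic is undecidable \cite{MMO}. Later results
restrict the alternation of quantifiers \cite{SUZ} or bring the number of
variables down to two \cite{KKZ,RS}, and they extend to logics up to that of the
weak excluded middle \cite{RS} and to logics of linear frames \cite{Rybakov}.
These results need no function symbols, but they use several quantifiers,
whereas a pushdown system has function symbols and a single implicit quantifier.
Undecidable intermediate propositional logics are also known, from the work of
Shehtman and Chagrov, see \cite{CZ}. There, a machine is written into the axioms
of the logic. Here, the logic is given in advance and may well be decidable.

Several ideas are borrowed. Expressing disequality with the second greatest
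element of an algebra goes back to Jankov \cite{Jankov}. The list of truth
values is a variant of Urzyczyn's {\em natural chain}, from the theory of
program schemes, see \cite{HKT}, and the use of such lists to simulate
arithmetic goes back to Lipton \cite{Lipton}. Passing interpolants along a tree
is the principle of partition-based reasoning \cite{AM}. The reading of Scott's
axiom as a connectedness condition is well known, see for instance \cite{ABGM}.

Section \ref{secsystems} defines pushdown systems over a logic and relates them
to constraints on truth values. Section \ref{secinfinite} treats the logics that
are not locally tabular, Section \ref{secregular} the regular cases, and Section
\ref{secdepth} the universal logics of finite depth.

\section{Pushdown Systems, Logics, and Constraints}
\label{secsystems}

\subsection{Pushdown Systems and Logics}

Propositions are built with $\top$, $\bot$, $\wedge$, $\vee$, and $\imp$. The
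connectives $\neg$ and $\eqv$ are abbreviations.

\begin{definition}[Logic]
A {\em logic} is a set $L$ of propositional formulas that contains the
constructive tautologies, is contained in the classical ones, and is closed
under modus ponens and substitution. We write $\Gamma \vdash_L B$ if
$(A_1 \wedge \dots \wedge A_n) \imp B$ is in $L$ for some $A_1, \dots, A_n$ in
$\Gamma$.
\end{definition}

Consider a finite non-empty set $\Sigma$ of unary function symbols, called the
{\em alphabet}, finitely many unary predicate symbols, and a constant
$\varepsilon$. Closed terms are identified with the words of $\Sigma^*$, and
$\gamma(t)$ is written $\gamma t$. Words form a tree, where the children of $u$
are the words $\gamma u$.

\begin{definition}[Pushdown system]
A {\em rule} is a quantifier-free proposition whose atoms have the form $Q(x)$
or $Q(\gamma x)$. A {\em fact} is a proposition $Q(\varepsilon)$. A {\em
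pushdown system} $S$ is a finite set of rules and facts. Let $\overline{S}$ be
the set formed with its facts and with the instances of its rules at all words.
The language {\em defined} by $S$ and a predicate symbol $P$ {\em over} $L$ is
$$\{w \in \Sigma^* \mid \overline{S} \vdash_L P(w)\}$$
where closed atoms are treated as propositional variables.
\end{definition}

An Alternating Pushdown System, in the sense of \cite{DJ15}, is a pushdown
system: an inference rule is read as an implication from the conjunction of its
premises to its conclusion. For such Horn systems, the provable atoms do not
depend on $L$.

Conversely, the extension is a small one. Introducing a predicate symbol for
each sub-proposition of a rule is a definitional extension. It transforms any
pushdown system into an Alternating Pushdown System together with rules of the
form $P(x) \imp \bot$ and of the two forms displayed at the beginning of the
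introduction.

\begin{definition}[Regular logic, Universal logic]
A logic is {\em regular} if every language defined over it is regular. It is
{\em universal} if, for every alphabet $\Sigma$ with at least two letters, every
recursively enumerable subset of $\Sigma^*$ is defined over it.
\end{definition}

Over a recursively enumerable logic, only recursively enumerable languages can
be defined. For such a logic, universality is therefore the strongest possible
lower bound.

\subsection{Constraints}

For standard facts on Heyting algebras and Kripke models, we refer to \cite{CZ}.
An {\em $L$-algebra} is a Heyting algebra where all the elements of $L$ are
valid. Its operations are written like the connectives, and its bounds are
written $0$ and $1$. It is (subdirectly) {\em irreducible} if the set of its
elements different from $1$ has a greatest element, always written $s$. In an
irreducible algebra, $0 \neq 1$, and $a \vee b = 1$ implies $a = 1$ or $b = 1$.
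When a valuation is fixed, we do not distinguish a closed proposition from its
value.

\begin{lemma}[Counter-model]
\label{lemmodel}
We have $\Gamma \nvdash_L B$ if and only if some valuation in an irreducible
$L$-algebra gives the value $1$ to all the elements of $\Gamma$ and the value
$s$ to $B$.
\end{lemma}

\begin{proof}
The condition is sufficient by soundness. Conversely, in the Lindenbaum algebra
of $L$, take a filter that is maximal among those containing $\Gamma$ and not
$B$. In the quotient by this filter, the elements of $\Gamma$ are equal to $1$
and $B$ is not. By maximality, the filter generated by any $a \neq 1$ contains
$B$, that is $a \leq B$. \qed
\end{proof}

\begin{definition}[Constraint system, Solution]
A {\em constraint} is a Boolean combination of equations $t = t'$, where $t$ and
$t'$ are built with the connectives from atoms $Q(x)$, atoms $Q(\gamma x)$, and
a constant $s$. A {\em constraint system} is a finite set of constraints and of
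equations $Q(\varepsilon) = 1$. A {\em solution}, in an irreducible algebra, is
a valuation of the closed atoms that satisfies these equations and the instances
of the constraints at all words.
\end{definition}

The Boolean combinations are understood classically. We say that a predicate
symbol $Q$ is {\em global} when the system contains the constraints
$Q(\gamma x) = Q(x)$ for all $\gamma$. Its value is then the same at all words,
and we omit its argument.

\begin{lemma}[Key lemma]
\label{lemkey}
Let $\Phi$ be a constraint system and $I$ be one of its predicate symbols. There
are a pushdown system $S$, on the same alphabet, and a predicate symbol $P$ such
that, for every logic $L$ and word $w$, we have $\overline{S} \nvdash_L P(w)$ if
and only if $\Phi$ has a solution with $I(w) = 1$ in an irreducible $L$-algebra.
\end{lemma}

\begin{proof}
Let $G$ and $P$ be new predicate symbols. Write each constraint as a combination
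of equations and disequations with ``and'' and ``or''. Translate it into a rule,
replacing $s$ by $G(x)$, $t = t'$ by $t \eqv t'$, $t \neq t'$ by
$(t \eqv t') \imp G(x)$, ``and'' by $\wedge$, and ``or'' by $\vee$. In an
irreducible algebra, $a \neq b$ is equivalent to $(a \eqv b) \leq s$. Thus, if
$G(u) = s$, a constraint holds at $u$ if and only if its translation has the
value $1$ at $u$.

The system $S$ contains these translations, a fact $Q(\varepsilon)$ for each
equation $Q(\varepsilon) = 1$ of $\Phi$, the rules $G(\gamma x) \eqv G(x)$, and
the rule
$$P(x) \vee (I(x) \wedge (P(x) \eqv G(x)))$$
If $\overline{S} \nvdash_L P(w)$, Lemma \ref{lemmodel} gives a valuation where
$\overline{S}$ has the value $1$ and $P(w) = s$. By the last rule, $I(w) = 1$
and $G(w) = s$. Hence $G(u) = s$ for all $u$, and the valuation is a solution of
$\Phi$.

Conversely, extend a solution with $I(w) = 1$ by letting $G(u) = s$ for all $u$,
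$P(w) = s$, and $P(u) = 1$ for $u \neq w$. All the elements of $\overline{S}$
have the value $1$, and $P(w)$ does not. \qed
\end{proof}

\section{From infinite algebras to undecidability}
\label{secinfinite}

In this section, we prove that a logic that is not locally tabular is universal.
The hypothesis on the logic is used only through the following lemma.

\begin{lemma}[Infinite subalgebra]
\label{leminfinite}
If $L$ has infinitely many non-equivalent propositions in $k$ variables, then
some irreducible $L$-algebra has elements $g_1, \dots, g_k$ that generate an
infinite subalgebra.
\end{lemma}

\begin{proof}
By Lemma \ref{lemmodel}, two non-equivalent propositions in $k$ variables take
different values at some $k$-tuple of an irreducible $L$-algebra. Assume that
the subalgebras generated by such tuples have bounded size. Then, together with
their generators, they are finitely many up to isomorphism, so there are
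finitely many classes of propositions, a contradiction.

Thus, for each $n$, some such tuple generates more than $n$ elements. Let $W_j$
be the set of values, at this tuple, of the propositions of height at most $j$.
The set $W_0$ is not empty, and the sets $W_j$ increase strictly until they
reach the generated subalgebra. Hence $|W_j| > j$ for all $j \leq n$. Each
condition $|W_j| > j$ is a first-order property of the tuple, and irreducible
$L$-algebras are the models of a first-order theory. We conclude with the
compactness theorem. \qed
\end{proof}

\subsection{Programming a successor function}

Fix $k$, and consider any Heyting algebra $H$ and any elements $g_1, \dots, g_k$
of $H$. Let $t_1(y,z), \dots, t_m(y,z)$ be the terms
$$g_1, \quad \dots, \quad g_k, \quad 0, \quad y \wedge z, \quad y \vee z, \quad
y \imp z$$

\begin{definition}[Numerals]
Let $e_0 = 1$. If $e_0, \dots, e_n$ are defined, list the values $t_r(e_i,e_j)$,
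for $0 \leq i, j \leq n$ and $1 \leq r \leq m$, in the lexicographic order of
their {\em positions} $(i,j,r)$. The numeral $e_{n+1}$ is the first value in
this list that is not in $\{e_0, \dots, e_n\}$. If there is none, the sequence
stops.
\end{definition}

The numerals are pairwise distinct. If the sequence stops, they form a
subalgebra containing $g_1, \dots, g_k$. So the sequence is infinite whenever
$g_1, \dots, g_k$ generate an infinite subalgebra.

\begin{definition}[Program]
A {\em judgement} has the form $R(a_1, \dots, a_l)$, where $R$ is a relation
symbol and $a_1, \dots, a_l$ are in $H$. A {\em clause} is a schematic inference
rule on judgements, with at most two premises. The arguments of its judgements
are terms built with the Heyting operations from variables and from the
parameters $g_1, \dots, g_k$. It may have equations and disequations between
such terms as side conditions. A {\em program} is a finite set of clauses. A
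judgement {\em holds} if it is the root of a proof, finite or infinite, built
with instances of these clauses.
\end{definition}

We must accept infinite proofs, because constraints will check a proof only
locally. It remains true that a judgement holds if and only if it is the
conclusion of an instance of a clause whose premises hold.

\begin{figure}[t]
\noindent\framebox{\parbox{0.97\textwidth}{\small
$$\dfrac{}{\In(y,a,y)}
\qquad\qquad
\dfrac{\Next(y,y') \quad \In(y',a,c)}{\In(y,a,c)}~y \neq a$$
$$\dfrac{}{\Out(a,a,c)}~c \neq a
\qquad\qquad
\dfrac{\Next(y,y') \quad \Out(y',a,c)}{\Out(y,a,c)}~y \neq a,~c \neq y$$
$$\dfrac{\Out(1,a,t_r(y,z))}{\Find_r(y,z,a,t_r(y,z))}
\qquad\qquad
\dfrac{\In(1,a,t_r(y,z)) \quad \Find_{r+1}(y,z,a,b)}{\Find_r(y,z,a,b)}$$
$$\dfrac{\Next(z,z') \quad \Find_1(y,z',a,b)}{\Find_{m+1}(y,z,a,b)}~z \neq a$$
$$\dfrac{\Next(y,y') \quad \Find_1(y',1,a,b)}{\Find_{m+1}(y,a,a,b)}~y \neq a
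\qquad\qquad
\dfrac{\Find_1(1,1,a,b)}{\Next(a,b)}$$
}}
\caption{The successor program, where $1 \leq r \leq m$ \label{fignext}}
\end{figure}

\begin{lemma}[Successor]
\label{lemnext}
Assume that $e_n$ is defined. In the program of Figure \ref{fignext}, the
judgement $\Next(e_n,b)$ holds if and only if $e_{n+1}$ is defined and
$b = e_{n+1}$.
\end{lemma}

\begin{proof}
By strong induction on $n$. Let $a = e_n$. For $i \leq n$, we have $e_i \neq a$
if and only if $i < n$. In this case, by induction hypothesis, $\Next(e_i,y')$
holds if and only if $y' = e_{i+1}$.

A descending induction on $i$, starting from $n$, then shows that $\In(e_i,a,c)$
holds if and only if $c \in \{e_i, \dots, e_n\}$, and that $\Out(e_i,a,c)$ holds
if and only if $c \notin \{e_i, \dots, e_n\}$.

We now claim, for $i, j \leq n$ and $r \leq m+1$, that $\Find_r(e_i,e_j,a,b)$
holds if and only if $b$ is the first value outside $\{e_0, \dots, e_n\}$ at a
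position greater than or equal to $(i,j,r)$. We proceed by descending
lexicographic induction. For $(n,n,m+1)$, no clause applies and no position is
left. For the other triples $(i,j,m+1)$, exactly one clause applies, and it
leads to the next triple. For $r \leq m$, there are two cases. If $t_r(e_i,e_j)$
is outside $\{e_0, \dots, e_n\}$, only the clause with the premise $\Out$ can be
used, and it gives $b = t_r(e_i,e_j)$. Otherwise, only the clause with the
premise $\In$ can be used, and it leads to $(i,j,r+1)$.

The lemma is the case $(0,0,1)$ of this claim. \qed
\end{proof}

\begin{lemma}[Computable functions]
\label{lemfunctions}
Let $f$ be a partial computable function from $\mathbb{N}$ to $\mathbb{N}$. The
successor program can be extended with clauses for new relation symbols,
including a symbol $F$, so that the following hold for all $H$ and
$g_1, \dots, g_k$.
\begin{enumerate}
\item If $e_n$ and $f(n)$ are defined and $F(e_n,b)$ holds, then $e_{f(n)}$ is
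defined and $b = e_{f(n)}$.
\item If the sequence of numerals is infinite, then $F(e_n,e_{f(n)})$ holds when
$f(n)$ is defined, and $F(e_n,b)$ holds for every $b$ when $f(n)$ is undefined.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $f$ is computed by a deterministic machine with finitely many
registers, whose instructions reset a register, copy a register, increment a
register, or branch on the equality of two registers \cite{Cutland}. The input
and the output are in the first register, and the others are initially zero.

We use a symbol $\Run_q$ for each state $q$, and a tuple $\overline{y}$ of
variables for the registers. An increment of the register $i$, from $q$ to $q'$,
gives the clause
$$\dfrac{\Next(y_i,z) \quad \Run_{q'}(\overline{y}[y_i := z],b)}
{\Run_q(\overline{y},b)}$$
A reset gives a clause with the same conclusion and the single premise
$\Run_{q'}(\overline{y}[y_i := 1],b)$. For a copy, the premise is
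$\Run_{q'}(\overline{y}[y_i := y_j],b)$. A branching gives two clauses, that
change the state only, with the side conditions $y_i = y_j$ and $y_i \neq y_j$.
For the initial state $q_0$ and the final state $q_f$, we add
$$\dfrac{\Run_{q_0}(y,1,\dots,1,b)}{F(y,b)}
\qquad\qquad
\dfrac{}{\Run_{q_f}(\overline{y},y_1)}$$

Fix $b$, and code a configuration $(q,n_1,\dots,n_l)$ by the judgement
$\Run_q(e_{n_1},\dots,e_{n_l},b)$, when these numerals are defined. The numerals
are distinct, so by Lemma \ref{lemnext} the code of a non-final configuration
holds if and only if the next configuration has a code and this code holds. The
code of a final configuration holds if and only if $b = e_{n_1}$. This proves
both statements when $f(n)$ is defined. If the run and the sequence of numerals
are both infinite, the codes of the successive configurations form an infinite
branch of a proof of $F(e_n,b)$. \qed
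\end{proof}

\subsection{Laying proofs on the tree of words}

\begin{theorem}[Universality]
\label{thmain}
Every logic that is not locally tabular is universal.
\end{theorem}

\begin{proof}
Let $L$ have infinitely many non-equivalent propositions in $k$ variables. Let
$\Sigma = \{\gamma_1, \dots, \gamma_d\}$, with $d \geq 2$, and let
$X \subseteq \Sigma^*$ be recursively enumerable. For each $j$, choose an index
$j' \neq j$.

Number the words by $\#\varepsilon = 0$ and $\#(\gamma_j u) = f_j(\#u)$, where
$f_j(n) = dn + j$. This is a computable bijection from $\Sigma^*$ to
$\mathbb{N}$. Let $f(\#w)$ be $0$ if $w \in X$, and undefined otherwise. Lemma
\ref{lemfunctions}, applied with disjoint sets of new symbols, gives one program
with symbols $F_1, \dots, F_d, F$ for the functions $f_1, \dots, f_d, f$.

We build a constraint system $\Phi$. It has a global predicate symbol $K_i$ for
each parameter $g_i$, a symbol $C_R$ for each relation symbol $R$, a symbol
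$V_i$ for each argument position, a symbol $Y_y$ for each variable $y$ of the
program, and three symbols $I$, $M$, and $N$. We write ``$u$ {\em carries}
$R(a_1, \dots, a_l)$'' for
$$C_R(u) = 1 \mbox{ and } V_1(u) = a_1 \mbox{ and } \dots \mbox{ and }
V_l(u) = a_l$$
The system $\Phi$ contains the equation $N(\varepsilon) = 1$ and the following
constraints, for all $R$ and $j$.
\begin{itemize}
\item[(a)] If $C_R(x) = 1$, then for some clause whose conclusion has the symbol
$R$, the side conditions are satisfied, $x$ carries the conclusion, and
$\gamma_i x$ carries the $i$-th premise, for each premise. Here, each variable
$y$ is read as $Y_y(x)$ and each parameter as the corresponding global symbol.
\item[(b)] If $M(\gamma_j x) = 1$, then $M(x) = 1$ and $\gamma_{j'} x$ carries
$F_j(N(x),N(\gamma_j x))$.
\item[(c)] If $I(x) = 1$, then $M(x) = 1$ and $\gamma_1 x$ carries $F(N(x),0)$.
\end{itemize}
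By Lemma \ref{lemkey}, it suffices to prove that $\Phi$ has a solution with
$I(w) = 1$ in an irreducible $L$-algebra if and only if $w \notin X$.

Consider such a solution, and let $g_i$ be the value of $K_i$. By (a), a
judgement carried by a word is the conclusion of an instance of a clause whose
premises are again carried by words. Unfolding this gives a proof, so every
carried judgement holds. By (c) and (b), $M(u) = 1$ for all the suffixes $u$ of
$w$. We have $N(\varepsilon) = e_0$. By induction on the length of the suffix
$u$, using (b) and Lemma \ref{lemfunctions}(1), the numeral $e_{\#u}$ is defined
and equal to $N(u)$. By (c), $F(e_{\#w},0)$ holds. If $w$ were in $X$, Lemma
\ref{lemfunctions}(1) would give $0 = e_0 = 1$. Hence $w \notin X$.

Conversely, assume $w \notin X$, and take the algebra and the elements
$g_1, \dots, g_k$ of Lemma \ref{leminfinite}. The sequence of numerals is
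infinite. Let $K_i = g_i$ and $I(w) = 1$ and, for each suffix $u$ of $w$, let
$M(u) = 1$ and $N(u) = e_{\#u}$. The constraints (b) and (c) require one
judgement at $\gamma_{j'} u$ for each suffix $\gamma_j u$ of $w$, and one at
$\gamma_1 w$. By Lemma \ref{lemfunctions}(2), all these judgements hold. None of
these words is a suffix of another, so the subtrees rooted at them are disjoint.
In each subtree, lay a proof of the required judgement, placing the $i$-th
premise of the node at $v$ at the word $\gamma_i v$. At each node, set $C_R$,
the $V_i$, and the $Y_y$ according to the instance of the clause used there.
Give the value $0$ to all the remaining atoms. This is a solution of $\Phi$.
\qed
\end{proof}

The pushdown system obtained depends on $L$ only through $k$. For Constructive
Propositional Logic, we can take $k = 1$ \cite{Nishimura}. Choosing $X$
undecidable, we get a fixed system where the provability of $P(w)$ is
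undecidable. So no saturation, whatever rules it adds and whatever order it
uses, can yield a decision procedure for this system.

\subsection{Constructive Predicate Logic with one quantifier}

The system ${\cal D}$ of \cite{DJ15} is used there to decide a fragment with
arbitrary connectives, quantifiers that occur under no implication, and negative
existential quantifiers. Two of its remaining non-introduction rules,
contr-$\forall$-left and $\imp$-left$_\exists$, handle negative universal
quantifiers and positive existential quantifiers on the left of an implication.
One quantifier of either kind suffices for undecidability.

\begin{corollary}[One quantifier]
\label{coronequantifier}
Consider unary predicate symbols, two unary function symbols, and one constant.
In Constructive Predicate Logic, provability is undecidable for the closed
propositions of each of the forms
$$(\forall x~A) \imp B \qquad\qquad ((\exists x~A) \imp B) \imp B$$
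where $A$ and $B$ are quantifier-free.
\end{corollary}

\begin{proof}
Let $S$ and $P$ define an undecidable language over Constructive Propositional
Logic. Let $A$ be the conjunction of the rules of $S$, $C$ that of its facts,
and $B$ be $C \imp P(w)$.

In a cut-free Sequent Calculus proof of $\forall x~A \vdash B$, the only
quantifier rule is $\forall$-left. Replace the free variables by $\varepsilon$,
and the hypothesis $\forall x~A$ by the finite set of its instances used in the
proof. This shows that the sequent is provable if and only if $B$ follows
propositionally from finitely many closed instances of $A$, that is if and only
if $P(w)$ follows from $\overline{S}$. This settles the first form.

The proposition $((\exists x~(A \imp B)) \imp B) \imp B$ is provable if and only
if the sequent $\forall x~((A \imp B) \imp B) \vdash B$ is. By the same
argument, this means that $B$ follows from finitely many propositions
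$(A(u) \imp B) \imp B$. Finally, a sequent
$\Gamma, (A(u) \imp B) \imp B \vdash B$ is provable if and only if
$\Gamma, A(u) \vdash B$ is. Applying this to each hypothesis in turn, we are
back to the first form. \qed
\end{proof}

\section{From local tabularity to automata}
\label{secregular}

In this section, we show that the hypothesis of Theorem \ref{thmain} cannot be
dropped, and that it is exact for logics with interpolation.

A logic $L$ has {\em interpolation} if, whenever $A \imp B$ is in $L$, so are
$A \imp C$ and $C \imp B$ for some $C$ whose variables occur both in $A$ and in
$B$. There are seven such logics, all decidable \cite{Maksimova77}. One of them
is the logic of linear frames, which is locally tabular and has infinite depth.
A logic is {\em tabular} if it is the set of propositions valid in one finite
Heyting algebra. Let
$$\bd_1 = p_1 \vee \neg p_1 \qquad\qquad
\bd_{n+1} = p_{n+1} \vee (p_{n+1} \imp \bd_n)$$
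and let $\BD_n$ be the least logic containing $\bd_n$. A logic has {\em depth}
at most $n$ if it contains $\BD_n$. We use three standard facts \cite{CZ}.
\begin{itemize}
\item A Kripke frame validates $\bd_n$ if and only if its chains have at most
$n$ points.
\item If $\Gamma \nvdash_{\BD_n} B$, some model on such a frame forces $\Gamma$
everywhere and does not force $B$ at some point.
\item Every logic of finite depth is locally tabular. Hence it is decidable if
it is finitely axiomatized.
\end{itemize}

\begin{theorem}[Regularity]
\label{thregular}
The following logics are regular: (1.) the locally tabular logics with
interpolation, (2.) the tabular logics, (3.) the logics $\BD_n$. For each of
them, a finite automaton for the defined language can be computed from $S$ and
$P$.
\end{theorem}

\begin{proof}
{\em (1.)} Call {\em $u$-proposition} a proposition whose atoms all have the
form $Q(u)$. Up to equivalence, there are finitely many, so every set $\Gamma$
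has a strongest consequence $\pi_u(\Gamma)$ among them. Interpolation gives the
following replacement property. If all the atoms that $\Gamma$ shares with
$\Delta \cup \{C\}$ have the form $Q(u)$, then $\Gamma, \Delta \vdash_L C$ is
equivalent to $\pi_u(\Gamma), \Delta \vdash_L C$.

Let $A(x)$ be the conjunction of the rules of $S$. We first saturate, letting
$B_0 = \top$ and
$$B_{n+1}(u) = \pi_u(\{A(u)\} \cup \{B_n(\gamma u) \mid \gamma \in \Sigma\})$$
By renaming of atoms, $B_n(x)$ does not depend on $u$. By induction and
replacement, $B_n(u)$ is equivalent to $\pi_u(\{A(vu) \mid |v| < n\})$. So these
propositions get stronger, and the sequence is constant from its first
repetition. Its limit $B$ is such that $B(u)$ is equivalent to
$\pi_u(\Gamma_u)$, where $\Gamma_u = \{A(vu) \mid v \in \Sigma^*\}$.

Let $\Delta_u$ contain the facts and the propositions $A(v)$ such that $u$ is
not a suffix of $v$. Define $R_u(x)$ by $R_u(u) = \pi_u(\Delta_u)$. The sets
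$\Gamma_u$ and $\Delta_u$ share only atoms $Q(u)$. By replacement,
$\overline{S} \vdash_L P(u)$ if and only if $R_u(u), B(u) \vdash_L P(u)$.
Moreover, $\Delta_{\gamma u}$ is the union of $\Delta_u$, $\{A(u)\}$, and the
sets $\Gamma_{\delta u}$ for $\delta \neq \gamma$. By replacement again,
$R_{\gamma u}(\gamma u)$ is equivalent to
$$\pi_{\gamma u}(\{R_u(u), A(u)\} \cup
\{B(\delta u) \mid \delta \neq \gamma\})$$
Thus the class of $R_{\gamma u}(x)$ depends only on $\gamma$ and on the class of
$R_u(x)$, and $R_\varepsilon$ is given by the facts. These classes are the
states of a finite automaton that reads words from right to left and recognizes
the defined language. As $L$ is decidable, all these steps are effective.

\medskip

For the other cases, we use Rabin's theorem \cite{Rabin} in the following form:
a set of words defined by a monadic second-order formula, in the tree $\Sigma^*$
with the functions $u \mapsto \gamma u$, is regular, and an automaton for it can
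be computed from the formula.

\medskip

{\em (2.)} Let $L$ be the logic of the finite algebra $H$. For a finite
$\Gamma$, we have $\Gamma \nvdash_L P(w)$ if and only if there are a valuation
in $H$ and an element $h$ that is below all the elements of $\Gamma$ and not
below $P(w)$. As a product of finite spaces is compact, the same equivalence
holds for $\Gamma = \overline{S}$. A valuation in $H$ is described by finitely
many sets of words, so this is a monadic second-order property of $w$.

\medskip

{\em (3.)} Let ${\cal F}$ contain the sub-propositions of the rules of $S$ and
all the atoms $Q(x)$. A {\em type} is a family $t = (t_A)_{A \in {\cal F}}$ of
sets of words such that, whenever the indices are in ${\cal F}$,
\begin{itemize}
\item $t_\top = \Sigma^*$, $t_\bot = \varnothing$,
$t_{A \wedge B} = t_A \cap t_B$, $t_{A \vee B} = t_A \cup t_B$, and
$t_{A \imp B} \cap t_A \subseteq t_B$,
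\item $u \in t_{Q(\gamma x)}$ if and only if $\gamma u \in t_{Q(x)}$,
\item $t_A = \Sigma^*$ for each rule $A$, and $\varepsilon \in t_{Q(x)}$ for
each fact $Q(\varepsilon)$.
\end{itemize}
Types are ordered by componentwise inclusion. No type is {\em $0$-good}. A type
$t$ is {\em $(j+1)$-good} if, for each $A \imp B$ in ${\cal F}$ and each
$u \notin t_{A \imp B}$, we have $u \in t'_A \setminus t'_B$ either for $t' = t$
or for some $j$-good type $t' \supseteq t$.

In a Kripke model that forces $\overline{S}$ everywhere, each point has a type,
where $t_A$ is the set of the words $u$ such that the point forces $A(u)$. By
induction on $j$, this type is $j$-good if the chains starting from the point
have at most $j$ points.

Conversely, consider the pairs $(t,j)$ where $t$ is $j$-good and $j \leq n$. Let
$(t,j) < (t',j')$ when $t \subseteq t'$ and $j > j'$, and let $(t,j)$ force
$Q(u)$ when $u \in t_{Q(x)}$. In this model, chains have at most $n$ points and,
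by induction on $A \in {\cal F}$, the pair $(t,j)$ forces $A(u)$ if and only if
$u \in t_A$.

Therefore $\overline{S} \nvdash_{\BD_n} P(w)$ if and only if
$w \notin t_{P(x)}$ for some $n$-good type $t$. As $n$ is fixed, this is a
monadic second-order property of $w$. \qed
\end{proof}

\begin{corollary}
A logic with interpolation is regular if it is locally tabular, and universal
otherwise. Every logic of depth at most two is regular.
\end{corollary}

\begin{proof}
The first statement combines Theorems \ref{thmain} and \ref{thregular}. For the
second, every logic strictly containing $\BD_2$ is tabular \cite{Maksimova72}.
\qed
\end{proof}

\section{Undecidability in finite depth}
\label{secdepth}

The previous results suggest that the regular logics might be exactly the
locally tabular ones. In this section, we show that this fails, even for
finitely axiomatized logics, and that regularity is preserved neither by adding
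nor by removing axioms.

\subsection{Scott's axiom}

Scott's axiom is the proposition
$$\scott = ((\neg\neg p \imp p) \imp (p \vee \neg p)) \imp
(\neg p \vee \neg\neg p)$$
where we take $p$ distinct from $p_1, p_2, \dots$

\begin{definition}[The logics $\SC_n$]
For $n \geq 2$, the logic $\SC_n$ is the least logic containing $\bd_{n+1}$ and
$\bd_n \vee \scott$.
\end{definition}

As $\bd_n$ implies $\bd_{n+1}$, we have
$\BD_{n+1} \subseteq \SC_n \subseteq \BD_n$. In particular, $\SC_n$ is locally
tabular and decidable. The next lemma is an algebraic form of the fact that, in
a frame for $\SC_n$ of full depth, the points other than the root cannot be
split into two unrelated parts.

\begin{lemma}[Connectedness]
\label{lemconnected}
Consider an irreducible $\SC_n$-algebra where $\bd_n$ is not valid. If
$s \leq \neg a \vee \neg\neg a$, then $\neg a = 1$ or $\neg\neg a = 1$.
\end{lemma}

\begin{proof}
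Choose $p_1, \dots, p_n$ such that $\bd_n \neq 1$. By irreducibility,
$\scott = 1$ for every value of $p$. Let $d = p_1 \vee \neg p_1$, so that
$\neg d = 0$. As $\bd_2 \leq \bd_n$, we have $p_2 \vee (p_2 \imp d) \neq 1$.
Thus $p_2 \leq s$ and $p_2 \nleq d$, hence $s \nleq d$.

Assume that neither $\neg a$ nor $\neg\neg a$ is $1$. Their disjunction is then
$s$, so one of them is not below $d$. Call it $b$ and call the other $c$. We
have $\neg b = c$ and $\neg c = b$. Let $p = b \wedge d$. Then
$\neg p = (b \imp \neg d) = c$ and $\neg\neg p = b$. The element
$h = (\neg\neg p \imp p)$ is not $1$, as $b \nleq p$. So $h \leq s = b \vee c$
and
$$h = (h \wedge b) \vee (h \wedge c) \leq p \vee \neg p$$
The premise of $\scott$ is therefore $1$, and so is its conclusion $c \vee b$.
This contradicts $b \vee c = s$. \qed
\end{proof}

\begin{definition}[Fence]
For $n \geq 2$ and $N \geq 1$, the {\em fence} ${\cal Z}_{n,N}$ is the following
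Kripke frame. It has maximal points $m_0, \dots, m_N$, points $l_1, \dots, l_N$,
where $l_t$ is below $m_{t-1}$ and $m_t$, an extra chain of $n-1$ points below
$m_0$, and a root below all these points.
\end{definition}

\begin{lemma}
\label{lemfence}
The upward closed subsets of ${\cal Z}_{n,N}$ form an irreducible
$\SC_n$-algebra where $\bd_n$ is not valid. Its element $s$ is the set of all
points but the root.
\end{lemma}

\begin{proof}
The only upward closed set containing the root is the whole frame, which gives
$s$. The longest chain has $n+1$ points, so $\bd_{n+1}$ is valid and $\bd_n$ is
not. It remains to show that $\scott$ is valid.

Consider a point $y$ that does not force $\neg p \vee \neg\neg p$. Two maximal
points above $y$ disagree on $p$. So $y$ is the root or one of
$l_1, \dots, l_N$, and in both cases there is a point $l_t \geq y$ such that
$m_{t-1}$ and $m_t$ disagree on $p$. The point $l_t$ forces
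$\neg\neg p \imp p$ but not $p \vee \neg p$. Thus $y$ does not force the premise
of $\scott$. \qed
\end{proof}

\subsection{Describing a step of a machine}

A {\em stack machine} has finitely many states, stacks over $\Sigma$ numbered
$1, \dots, r$, and finitely many instructions. An instruction goes from a state
$q$ to a state $q'$ and performs one operation on one stack: it pushes a given
letter, pops a given letter provided it is on top, or checks that the stack is
empty. The machine is {\em deterministic} if each configuration has at most one
successor. On the input $w$, it starts in a state $q_0$, with $w$ in stack $1$
and the other stacks empty. For every recursively enumerable
$X \subseteq \Sigma^*$, there is a deterministic stack machine whose run on $w$
is finite if and only if $w \in X$. For a one-letter alphabet, it is a counter
machine \cite{Minsky}.

Fix such a machine and add a stack number $0$, the {\em clock}. It is initially
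empty, and every instruction also pushes a fixed letter on it. From now on,
configurations include the clock.

We describe one step of this machine with classical propositions. There are two
{\em tracks} $i \in \{0,1\}$. The predicate symbols of track $i$ are a global
symbol $Z^i_q$ for each state $q$, and symbols $U^i_0, \dots, U^i_r$ for the
stacks. We also use symbols $I$ and $E$, that mark the input and the empty word,
global symbols $\Init$ and $\Lim$, and a global symbol $T_{\tau,i}$ for each
instruction $\tau$ and track $i$. Let
$$\Top_U(x) = U(x) \wedge \bigwedge_{\gamma} \neg U(\gamma x)$$
and let $\Push_\gamma(U,U')$ be
$$(U'(\gamma x) \eqv (U(\gamma x) \vee \Top_U(x))) \wedge
\bigwedge_{\delta \neq \gamma} (U'(\delta x) \eqv U(\delta x))$$
For an instruction $\tau$ from $q$ to $q'$, the proposition $\Step_{\tau,i}$ is
the conjunction of $Z^i_q \wedge Z^{1-i}_{q'}$ and, for each stack $j$, with
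$U = U^i_j$ and $U' = U^{1-i}_j$, of
\begin{itemize}
\item $\Push_\gamma(U,U')$, if $\tau$ pushes $\gamma$ on this stack,
\item $\Push_\gamma(U',U)$, if it pops $\gamma$ from it,
\item $(U(x) \eqv U'(x)) \wedge (E(x) \imp \Top_U(x))$, if it checks its
emptiness,
\item $U(x) \eqv U'(x)$, otherwise.
\end{itemize}
Let $\Psi$ be the set of the following propositions.
\begin{itemize}
\item[(i)] For each stack symbol $U$, the propositions $U(\gamma x) \imp U(x)$
and, for $\gamma \neq \delta$, $\neg(U(\gamma x) \wedge U(\delta x))$. For each
track $i$, a proposition stating that exactly one $Z^i_q$ is true.
\item[(ii)] The disjunction of all the $T_{\tau,i}$, and the propositions
$T_{\tau,i} \imp \Step_{\tau,i}$.
\item[(iii)] $\Init \imp (Z^0_{q_0} \wedge (I(x) \imp \Top_{U^0_1}(x)) \wedge
\bigwedge_{j \neq 1} (E(x) \imp \Top_{U^0_j}(x)))$.
\item[(iv)] $\Lim \imp \neg \Top_{U^0_0}(x)$.
\end{itemize}
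We say that track $i$ {\em contains} the configuration $(q,u_0,\dots,u_r)$ in a
classical valuation, if this valuation satisfies
$Z^i_q \wedge \bigwedge_j \Top_{U^i_j}(u_j)$.

\begin{lemma}[Step]
\label{lemstep}
Consider a classical valuation where the global symbols are constant. Assume
that it satisfies $E(\varepsilon)$, $I(w)$, all the $U^i_j(\varepsilon)$, and
all the instances of $\Psi$.
\begin{enumerate}
\item Each track contains at most one configuration. If one track contains a
configuration, so does the other, and one of these two configurations is the
successor of the other.
\item If $\Init$ is true, track $0$ contains the initial configuration on $w$.
\item If $\Lim$ is true, track $0$ contains no configuration.
\end{enumerate}
\end{lemma}

\begin{proof}
By (i), the words satisfying a stack symbol $U$ form a path starting from
$\varepsilon$. If this path is finite, $\Top_U$ holds at its last word only. If
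it is infinite, $\Top_U$ holds nowhere. This gives uniqueness.

Assume that $\Push_\gamma(U,U')$ holds at all words. If the path of $U$ is
infinite, that of $U'$ is the same. If it ends at $u$, that of $U'$ ends at
$\gamma u$. By (ii), one of the propositions $\Step_{\tau,i}$ holds at all
words. Hence each stack is finite on one track if and only if it is finite on
the other. When all are finite, $\tau$ leads from the configuration of track $i$
to that of track $1-i$. The last two statements follow from (iii) and (iv). \qed
\end{proof}

\subsection{Connecting the steps}

In the counter-models built below, the maximal worlds describe steps, and two
steps above the same world, other than the root, share a track. Connectedness
then requires the initial configuration to be linked to a track whose clock is
infinite, which is impossible if the machine halts.

\begin{theorem}[Alternation]
\label{thdepth}
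For each $n \geq 2$, every recursively enumerable language, on any non-empty
alphabet, is defined over $\SC_n$. Hence the logics
$$\BD_2 \supset \SC_2 \supset \BD_3 \supset \SC_3 \supset \dots$$
are alternately regular and universal.
\end{theorem}

\begin{proof}
Consider a language $X$ and its machine, as above. We add global symbols $D_0$,
$D_1$, and $B_1, \dots, B_n$. The constraint system $\Phi$ contains the
equations $E(\varepsilon) = 1$ and $U^i_j(\varepsilon) = 1$ and the following
constraints, where $a \leq b$ stands for $(a \imp b) = 1$.
\begin{itemize}
\item[(a)] $\neg\neg A = 1$, for each $A$ in $\Psi$.
\item[(b)] $s \leq D_0 \vee D_1$ and, for each predicate symbol $Q$ of track
$i$, $D_i \leq Q(x) \vee \neg Q(x)$.
\item[(c)] $\Init \neq 0$, $\Lim \neq 0$, and $\bd_n(B_1, \dots, B_n) \neq 1$.
\end{itemize}
By Lemma \ref{lemkey}, it suffices to prove that $\Phi$ has a solution with
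$I(w) = 1$ in an irreducible $\SC_n$-algebra if and only if $w \notin X$.

\medskip

Assume first that there is such a solution and that $w \in X$. Let ${\cal C}$ be
the set of configurations from which the machine reaches the last configuration
of its run on $w$. This set is finite: a configuration has finitely many
predecessors, and the clock bounds the number of steps. It is closed under
predecessors. As the machine is deterministic and the last configuration has no
successor, it is also closed under successors. Let
$$a = \bigvee_{(q,u_0,\dots,u_r) \in {\cal C}}
\Big( Z^0_q \wedge \bigwedge_j \Top_{U^0_j}(u_j) \Big)$$

Call {\em worlds} the prime filters of the algebra, ordered by inclusion. They
form a Kripke model where a world forces a proposition if and only if it
contains its value, and $b \leq c$ holds if and only if every world containing
$b$ contains $c$. Every world is below a maximal one, and forcing at a maximal
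world is classical. By (a), each maximal world satisfies the hypotheses of Lemma
\ref{lemstep}.

A maximal world forces $a$ if and only if its track $0$ contains an element of
${\cal C}$. By Lemma \ref{lemstep}(1) and the closure properties of ${\cal C}$,
this is the case if and only if its track $1$ contains an element of ${\cal C}$.
So each track alone determines whether $a$ is forced.

Now consider a world containing $s$. By (b), it forces $D_i$ for some $i$, hence
it decides all the atoms of track $i$. The maximal worlds above it agree on this
track, hence on $a$. So this world forces $\neg a$ or $\neg\neg a$. This proves
$s \leq \neg a \vee \neg\neg a$.

By (c), some maximal world forces $\Init$. By Lemma \ref{lemstep}(2), it forces
$a$, so $\neg a \neq 1$. Some maximal world forces $\Lim$. By Lemma
\ref{lemstep}(3), it does not force $a$, so $\neg\neg a \neq 1$. Since, by (c),
$\bd_n$ is not valid, this contradicts Lemma \ref{lemconnected}.

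\medskip

Conversely, assume $w \notin X$, and let $c_0, c_1, \dots$ be the infinite run
on $w$. An irreducible $\SC_n$-algebra, equipped with a solution such that
$I(w) = 1$, is a model of a first-order theory that has a constant for each
closed atom. By compactness, it suffices to satisfy, for each even $N \geq 2$,
the equations and the instances of the constraints at the words of length less
than $N$. By Lemma \ref{lemfence}, we may do so in the fence ${\cal Z}_{n,N}$.

At the point $m_t$, put $c_t$ on track $t \bmod 2$ and $c_{t+1}$ on the other
track, each stack being represented by the set of its suffixes. Among the
symbols $T_{\tau,i}$, make true only the one for this step and $i = t \bmod 2$.
Make $E$ true at $\varepsilon$ only, and $I$ true at $w$ only. Make $\Init$ true
at $m_0$ only, and $\Lim$ true at $m_N$ only. A non-maximal point forces one of
these atoms when all the maximal points above it do. Both $D_0$ and $D_1$ are
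forced at the maximal points and on the extra chain. The point $l_t$ forces
$D_{t \bmod 2}$ only, and the root forces neither. Finally, choose
$B_1, \dots, B_n$ refuting $\bd_n$.

The equations, the condition $I(w) = 1$, and (c) are satisfied. The propositions
(i), (ii), and (iii) are true at all the maximal points and all words. So is
(iv) at the words of length less than $N$, because track $0$ of $m_N$ contains
$c_N$, whose clock has length $N$. This gives (a).

For (b), all the points but the root force $D_0 \vee D_1$. A maximal point, or a
point of the extra chain, has a single maximal point above it, so it decides the
atoms of both tracks. The two maximal points above $l_t$ both have $c_t$ on
track $t \bmod 2$, so $l_t$ decides the atoms of this track.

\medskip

Thus $\SC_n$ is universal, while $\BD_n$ is regular by Theorem \ref{thregular}.
In particular, all the inclusions of the chain are strict. \qed
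\end{proof}

\end{document}
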